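\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ur}{\underline{r}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Global Superlinear Convergence\\ for a Distributed Adaptive Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
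This paper revisits DAN-LA, the distributed Newton method of Zhang, You and Ba\c{s}ar in which nodes exchange rank-one corrections of their Hessian estimates. We give a short and self-contained proof of their theorem that DAN-LA converges superlinearly from every starting point. The algorithm and its parameters are unchanged. The key observation is that the length of every step, whether rejected, damped or full, is at most a constant times the decrease of the gradient norm. Hence the iterates converge, the Hessian errors vanish, and the same estimate gives the superlinear rate. The proof uses no subsequence, no division into stages, and no Dennis--Mor\'e theorem. It needs the local Hessians to be continuous, where the original proof uses their Lipschitz continuity, and an example shows that their mere existence is not enough. For Lipschitz local Hessians, we also obtain an explicit global rate $(C/k)^k$.
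\end{abstract}

\section{Introduction}\label{sec1}

Consider $n$ nodes of a network that cooperate to solve
\begin{equation}\label{obj}
\operatorname*{minimize}_{\vx\in\bR^p}\ f(\vx)\triangleq\sum_{i=1}^n f_i(\vx),
\end{equation}
where $f_i$ is known only to node $i$. For this problem, \citet{zyb} combined a finite-time flooding protocol with the adaptive stepsize of \citet{pt}. Their first method, DAN, exchanges full Hessians and inherits its quadratic rate directly from the centralized theory. Their second method, DAN-LA, exchanges only rank-one corrections, so that a message has size $\mathcal{O}(p)$. Their principal convergence result, Theorem~3 of their paper, states that DAN-LA still converges superlinearly from any starting point. This theorem is our subject.

Several related methods have been analyzed since. \citet{fednl} learn the Hessian through general compressors and prove local superlinear rates. \citet{dinas} study Polyak's stepsize with inexact Newton directions, and \citet{duyou} give global and local bounds for a distributed greedy quasi-Newton method. Recently, \citet{bergou} used a Lyapunov function to prove global convergence of a regularized Newton method with compressed Hessians, and deduced an eventual superlinear rate. These results concern other algorithms. For DAN-LA, the original proof is the only one known to us, and Table~\ref{tab1} compares it with ours.

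Two features complicate the analysis of DAN-LA. The first is that it rejects a step whenever its Hessian estimate is poor. The original proof therefore passes to the subsequence of accepted steps and bounds the gaps in it. The second is that an accepted step may be damped or full. The original proof treats these as two stages with different estimates, obtains a linear rate, deduces that the Hessian errors vanish, and finally applies the theorem of \citet{dm}.

In this work, we avoid both complications by asking for less at the beginning. We first show only that the iterates converge to \emph{some} point. This follows from one telescoping sum, to which rejected steps contribute nothing and in which damped and full steps look alike. The Hessian errors vanish along any convergent sequence, so the limit need not be identified. All late steps are then full, and the inequality behind the telescoping sum gives the optimality of the limit and the superlinear rate at once.

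The individual tools are known. The Taylor estimate for the gradient norm is that of \citet{pt}, with the error term used by \citet{zyb}. The nuclear-norm recursion for the Hessian error also comes from \citet{zyb}. Bounding step lengths by the decrease of a residual is a device from the theory of inexact Newton methods \citep{ew}, as is the principle that a vanishing relative residual gives a superlinear rate \citep{des}. Our contribution is to notice that the stepsize of DAN-LA gives one such bound for all iterations, and to reorder the argument around it.

\begin{table}[t]
\centering\small
\caption{The two convergence proofs for DAN-LA.}\label{tab1}
\smallskip
\begin{tabular}{p{0.17\linewidth}p{0.44\linewidth}p{0.29\linewidth}}
\toprule
Task & \citet{zyb} & This work\\
\midrule
Rejected steps & Subsequence of accepted steps, with an eigenvalue argument to bound its gaps & Zero terms of a sum\\[2pt]
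Damped and full steps & Two stages, the first needing a lower bound on the step length and an auxiliary function & The single estimate \eqref{key}\\[2pt]
Hessian errors & Recursion along the subsequence, for Lipschitz local Hessians & Recursion at every iteration, for continuous local Hessians\\[2pt]
Superlinear rate & Dennis--Mor\'e theorem & Estimate \eqref{key} again\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec2} and~\ref{sec3} state the assumptions and the algorithm, and Section~\ref{sec4} contains the proof. Two supplements follow, neither of which is needed for it: an explicit rate in Section~\ref{sec5}, and an example on the regularity of the $f_i$ in Section~\ref{sec6}. Section~\ref{sec7} concludes, and the appendix verifies the flooding protocol.

\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. For a symmetric $A\in\bR^{p\times p}$, the latter is the sum of the magnitudes of the eigenvalues, so $\|A\|\le\|A\|_*\le p\|A\|$. A nonnegative sequence $\{e_k\}$ tends to $0$ \emph{$Q$-superlinearly} if $e_{k+1}\le\rho_ke_k$ for all large $k$, where $0\le\rho_k\to0$. It does so \emph{$R$-superlinearly} if it is bounded by a positive sequence whose consecutive ratios tend to $0$. The first property implies the second (take the ratios $\rho_k+1/k$ for large $k$), and the second is the one claimed by \citet{zyb}.

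\section{Problem Formulation}\label{sec2}

The nodes $\cV=\{1,\dots,n\}$ communicate in synchronous rounds along the edges of a directed or undirected graph $\cG$ of diameter $d_\cG$.

\begin{assum}\label{a1}
The function $f$ is twice continuously differentiable, and there are constants $\mu,M,L>0$ such that, for all $\vx,\vy\in\bR^p$,
\[
\mu I\preceq\nabla^2f(\vx)\preceq MI,\qquad
\|\nabla^2f(\vx)-\nabla^2f(\vy)\|\le L\|\vx-\vy\|.
\]
\end{assum}

\begin{assum}\label{a2}
The graph $\cG$ is strongly connected, and its nodes have distinct identifiers.
\end{assum}

These are Assumptions 1--3 of \citet{zyb}. Since the algorithm evaluates $\nabla^2f_i$, the local functions need some regularity as well. The original statement leaves this implicit, and Step~3 of its proof applies the Lipschitz bound to each $\nabla^2f_i$. We use only the following weaker condition. Section~\ref{sec6} shows that the theorem is false if the word ``continuously'' is removed from it.

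\begin{assum}\label{a3}
Each $f_i$ is twice continuously differentiable.
\end{assum}

The $f_i$ need not be convex. By Assumption~\ref{a1}, problem \eqref{obj} has a unique solution $\vx^\star$. Since $\nabla f(\vx)=\int_0^1\nabla^2f(\vx^\star+t(\vx-\vx^\star))\,dt\,(\vx-\vx^\star)$, we have
\begin{equation}\label{equiv}
\mu\|\vx-\vx^\star\|\le\|\nabla f(\vx)\|\le M\|\vx-\vx^\star\|.
\end{equation}

\section{Set-consensus and the DAN-LA}\label{sec3}

We recall the communication protocol and the optimization method of \citet{zyb}, and record two direct consequences of the definitions.

\subsection{Finite-time Set-consensus}

In distributed selective flooding (DSF), each node starts with one message, labeled by its identifier. In each round and for each edge $(i,j)$, node $i$ sends to $j$ an arbitrary message that it holds and has not yet sent to $j$. The edge is idle if there is none. On an undirected network, the protocol runs on a spanning tree, and messages received from $j$ are never sent to $j$.

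\begin{lemma}[{\citealp[Theorem~1]{zyb}}]\label{dsf}
Under Assumption~\ref{a2}, every node holds all $n$ messages after $n-1$ rounds on a tree, and after $n+d_\cG-1$ rounds on a directed network.
\end{lemma}

A short proof is included in Appendix~\ref{apx}.

\subsection{The DAN-LA}

The method is given in Algorithm~\ref{alg}. It has a free parameter $c>0$, which determines the constants
\[
\ur=\frac{\sqrt{(M+c)^2+3\mu^2}-(M+c)}{3},\qquad
\nu=\mu-\ur,\qquad
\phi=\frac{2\mu\nu^2}{L(M+\mu)}-\frac{2\ur\nu}{L}.
\]
By Lemma~\ref{dsf} and induction, all nodes compute the same $\vg_k$, $\hat H_k$, $\hat r_k$, $\alpha_k$ and $\vx_{k+1}$, so these carry no node index. Moreover, $\vg_k=\nabla f(\vx_k)$ and $\hat H_k=\sum_iH_k^{(i)}$.

\begin{algorithm}[t]
\caption{DAN-LA \citep{zyb} at node $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A common starting point $\vx_0$, and $H_{-1}^{(i)}=\hat H_{-1}=0$.
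\FOR{$k=0,1,2,\dots$}
\STATE Order the eigenvalues of the \emph{innovation} $\nabla^2f_i(\vx_k)-H_{k-1}^{(i)}$ so that $|\lambda_1|\ge\dots\ge|\lambda_p|$, and take a unit eigenvector $\vw$ for $\lambda_1$. Ties are broken arbitrarily, and $\lambda_2=0$ if $p=1$.
\STATE Set $\vh_k^{(i)}=\sqrt{|\lambda_1|}\,\vw$, $s_k^{(i)}=\operatorname{sign}\lambda_1$, $r_k^{(i)}=|\lambda_2|$ and $H_k^{(i)}=H_{k-1}^{(i)}+\lambda_1\vw\vw^\T$.
\STATE Share $\big(\nabla f_i(\vx_k),\vh_k^{(i)},s_k^{(i)},r_k^{(i)}\big)$ by the DSF, and form
\[
\vg_k=\sum_{j}\nabla f_j(\vx_k),\qquad
\hat H_k=\hat H_{k-1}+\sum_{j}s_k^{(j)}\vh_k^{(j)}(\vh_k^{(j)})^\T,\qquad
\hat r_k=\sum_{j}r_k^{(j)}.
\]
\STATE If $\hat r_k>\ur$, set $\alpha_k=0$ and $\vx_{k+1}=\vx_k$.
\STATE Otherwise, set $\alpha_k=\min\{1,\phi/\|\vg_k\|\}$, where $\phi/0=\infty$, and $\vx_{k+1}=\vx_k-\alpha_k\hat H_k^{-1}\vg_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

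First, since $M+c>M\ge\mu$,
\[
0<\ur=\frac{\mu^2}{\sqrt{(M+c)^2+3\mu^2}+M+c}<\frac{\mu^2}{M+2\mu}.
\]
Equivalently, $0<\ur(M+\mu)<\mu\nu$. Hence $\nu>0$ and $\phi>0$, and the definition of $\phi$ reads
\begin{equation}\label{par}
\frac{\ur}{\nu}+\frac{L\phi}{2\nu^2}=\frac{\mu}{M+\mu}\le\frac12.
\end{equation}

Second, the local error $E_k^{(i)}\triangleq\nabla^2f_i(\vx_k)-H_k^{(i)}$ is the innovation minus $\lambda_1\vw\vw^\T$, so its eigenvalues are $0,\lambda_2,\dots,\lambda_p$. Therefore
\begin{equation}\label{err}
\|E_k^{(i)}\|=r_k^{(i)},\qquad
\|\nabla^2f(\vx_k)-\hat H_k\|=\Big\|\sum_iE_k^{(i)}\Big\|\le\hat r_k.
\end{equation}
In particular, $\hat H_k\succeq\nu I$ whenever $\hat r_k\le\ur$, and the algorithm is well defined.

\section{Global Superlinear Convergence}\label{sec4}

\begin{theo}[{\citealp[Theorem~3]{zyb}}]\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every $\vx_0\in\bR^p$ and every $c>0$, the error $\|\vx_k-\vx^\star\|$ of DAN-LA tends to $0$ $Q$-superlinearly, and hence $R$-superlinearly, at every node.
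\end{theo}

\begin{proof}
Let
\[
\vz_k=\vx_{k+1}-\vx_k,\qquad
a_k=\alpha_k\|\vg_k\|\in[0,\phi],\qquad
\eta_k=\frac{\hat r_k}{\nu}+\frac{La_k}{2\nu^2}.
\]

{\bf Step 1: the iterates converge.} We claim that, for every $k$,
\begin{equation}\label{key}
\nu\|\vz_k\|\le a_k,\qquad \|\vg_{k+1}\|\le\|\vg_k\|-a_k+\eta_ka_k.
\end{equation}
This is trivial if $\alpha_k=0$. Otherwise, $\hat H_k\succeq\nu I$ and $\hat H_k\vz_k=-\alpha_k\vg_k$, which give the first inequality and
\[
\vg_{k+1}=(1-\alpha_k)\vg_k+\int_0^1\big(\nabla^2f(\vx_k+t\vz_k)-\hat H_k\big)\vz_k\,dt.
\]
By \eqref{err} and Assumption~\ref{a1}, the integral has norm at most $\hat r_k\|\vz_k\|+\frac L2\|\vz_k\|^2\le\eta_ka_k$. This proves \eqref{key}.

If $a_k>0$, then $\hat r_k\le\ur$, and so $\eta_k\le1/2$ by \eqref{par}. Thus $a_k\le2(\|\vg_k\|-\|\vg_{k+1}\|)$ for every $k$, and summing gives
\begin{equation}\label{sum}
\nu\sum_{k=0}^\infty\|\vz_k\|\le\sum_{k=0}^\infty a_k\le2\|\vg_0\|.
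\end{equation}
Hence $a_k\to0$ and $\{\vx_k\}$ converges.

\smallskip
{\bf Step 2: the Hessian errors vanish.} Fix $i$, and let $\varepsilon_k=\|E_k^{(i)}\|_*$ and $\Delta_k=\nabla^2f_i(\vx_k)-\nabla^2f_i(\vx_{k-1})$. By Step~1 and Assumption~\ref{a3}, $\Delta_k\to0$. At iteration $k\ge1$, the innovation equals $E_{k-1}^{(i)}+\Delta_k$, and its nuclear norm is $\varepsilon_k+|\lambda_1|$. Since $r_k^{(i)}\le|\lambda_1|$,
\begin{equation}\label{track}
\varepsilon_k+r_k^{(i)}\le\varepsilon_{k-1}+\|\Delta_k\|_*.
\end{equation}
By \eqref{err}, $r_k^{(i)}\le\varepsilon_k\le p\,r_k^{(i)}$. So $\varepsilon_k\le q(\varepsilon_{k-1}+\|\Delta_k\|_*)$ with $q=p/(p+1)<1$, and
\[
r_k^{(i)}\le\varepsilon_k\le q^k\varepsilon_0+\sum_{j=1}^kq^{k-j+1}\|\Delta_j\|_*\longrightarrow0.
\]
Hence $\hat r_k\to0$.

\smallskip
{\bf Step 3: the rate is superlinear.} Since $a_k\to0$ and $\hat r_k\to0$, we have $\eta_k\to0$. For all large $k$, we also have $\hat r_k\le\ur$ and $a_k<\phi$, which force $\alpha_k=1$. Then $a_k=\|\vg_k\|$, and \eqref{key} becomes $\|\vg_{k+1}\|\le\eta_k\|\vg_k\|$. By \eqref{equiv},
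\[
\|\vx_{k+1}-\vx^\star\|\le\frac M\mu\,\eta_k\|\vx_k-\vx^\star\|\quad\text{for all large }k.\qedhere
\]
\end{proof}

\begin{remark}[Continuity at $\vx^\star$ suffices]
Suppose only that each $f_i$ is twice differentiable. Step~1 is unaffected. If $\alpha_k=0$ for all large $k$, then eventually $\Delta_k=0$, and Step~2 gives $\hat r_k\to0$, contradicting $\hat r_k>\ur$. So $a_k=\min\{\|\vg_k\|,\phi\}$ infinitely often. As $a_k\to0$ and $\|\vg_k\|$ is nonincreasing, $\vg_k\to0$ and $\vx_k\to\vx^\star$. Thus Theorem~\ref{main} holds as soon as each $\nabla^2f_i$ is continuous at the single point $\vx^\star$.
\end{remark}

\begin{remark}[Relation with DAN]
DAN uses $\hat H_k=\nabla^2f(\vx_k)$ and $\alpha_k=\min\{1,\mu^2/(L\|\vg_k\|)\}$. The proof of \eqref{key}, which does not use $M$, then applies with $\hat r_k=0$ and $\nu=\mu$, and recovers the argument of \citet{pt}. Indeed, $u_k=L\|\vg_k\|/(2\mu^2)$ satisfies $u_{k+1}\le h(u_k)\le u_k$, where $h(u)=u^2$ on $[0,1/2]$ and $h(u)=u-1/4$ for $u\ge1/2$. Let $k_0=\max\{0,\lceil4u_0\rceil-2\}$, the least nonnegative integer with $\gamma\triangleq u_0-k_0/4\le1/2$. Since $h$ is increasing,
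\[
u_k\le u_0-k/4\quad(k\le k_0),\qquad u_k\le\gamma^{2^{k-k_0}}\quad(k>k_0).
\]
Together with $\|\vx_k-\vx^\star\|\le2\mu u_k/L$, these imply the bounds for DAN in Theorem~2 of \citet{zyb}.
\end{remark}

\section{An Explicit Convergence Rate}\label{sec5}

\citet{zyb} give no explicit rate for DAN-LA. When the local Hessians are Lipschitz, one follows by summing \eqref{track}. Turning a bound on a sum of contraction factors into a superlinear rate is a familiar step in quasi-Newton analysis; see \citet{rn} and, for global rates, \citet{wfo}.

\begin{coro}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let each $\nabla^2f_i$ be $L_i$-Lipschitz. Then, for all $k\ge1$,
\[
\mu\|\vx_k-\vx^\star\|\le\|\vg_k\|\le\Big(\frac Ck\Big)^k\|\vg_0\|,\qquad
C=\frac{2\|\vg_0\|}{\phi}+\frac1{\ur}\sum_{i=1}^n\Big(\|\nabla^2f_i(\vx_0)\|_*+\frac{2pL_i\|\vg_0\|}{\nu}\Big).
\]
\end{coro}

\begin{proof}
In the notation of Step~2, $\varepsilon_0+r_0^{(i)}\le\|\nabla^2f_i(\vx_0)\|_*$ and $\|\Delta_k\|_*\le pL_i\|\vz_{k-1}\|$. Summing \eqref{track} and using \eqref{sum} gives
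\[
\sum_{k=0}^\infty r_k^{(i)}\le\|\nabla^2f_i(\vx_0)\|_*+\frac{2pL_i\|\vg_0\|}{\nu}.
\]
Hence the numbers $b_k=\hat r_k/\ur+a_k/\phi$ have sum at most $C$.

Next, $\|\vg_{k+1}\|\le b_k\|\vg_k\|$ for every $k$. If $\alpha_k=1$, this follows from \eqref{key}, because $\eta_k\le b_k$ by \eqref{par}. If $\alpha_k<1$, then $\hat r_k>\ur$ or $a_k=\phi$, so $b_k\ge1$, while $\|\vg_{k+1}\|\le\|\vg_k\|$ by Step~1. Finally, $b_0\cdots b_{k-1}\le(C/k)^k$ by the inequality of arithmetic and geometric means.
\end{proof}

\section{An Example with Discontinuous Local Hessians}\label{sec6}

We show that Assumptions~\ref{a1} and~\ref{a2} do not give a superlinear rate if the $f_i$ are merely twice differentiable. Take two adjacent nodes and $\vx=(u,v)\in\bR^2$. Let
\[
\psi(u,v)=u^7\big(1-\cos(v/u^4)\big)\quad(u\ne0),\qquad\psi(0,v)=0.
\]
This function is smooth for $u\neq0$, where
\[
\nabla\psi=\Big(7u^6\big(1-\cos(v/u^4)\big)-4u^2v\sin(v/u^4),\ \ u^3\sin(v/u^4)\Big).
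\]
On bounded sets, $\psi=\mathcal{O}(|u|^7)$ and $\|\nabla\psi\|=\mathcal{O}(u^2)$. So $\psi$ is also twice differentiable at each point of the line $u=0$, with zero gradient and Hessian there. For $u\ne0$, we have $\nabla^2\psi(u,0)=\diag(0,1/u)$. Set
\[
f_1=\frac{u^2}{10}+\psi,\qquad f_2=\frac{2u^2}{5}+\frac{v^2}{2}-\psi.
\]
Then $f(\vx)=\|\vx\|^2/2$ and $\vx^\star=0$, and Assumption~\ref{a1} holds with $\mu=M=1$ and $L=8/25$. The choice $c=6/5$ gives $\ur=1/5$ and $\phi=1$. Starting from $\vx_0=(1,0)$, we claim that
\[
\vx_k=\big((-4)^{-k},0\big),\qquad
H_k^{(1)}=\diag\big(0,(-4)^k\big),\qquad
H_k^{(2)}=\diag\big(4/5,\,1-(-4)^k\big).
\]
For $k=0$, the two innovations are $\diag(1/5,1)$ and $\diag(4/5,0)$. For $k\ge1$, they are by induction $\diag(1/5,d_k)$ and $\diag(0,-d_k)$, where $d_k=(-4)^k-(-4)^{k-1}$ has magnitude at least $5$. In both cases, the rank-one updates give the stated matrices. Thus $\hat H_k=\diag(4/5,1)$, $\hat r_k=1/5$ and $\alpha_k=1$, so that $\vx_{k+1}=-\vx_k/4$. This proves the claim, and the error $\|\vx_k-\vx^\star\|=4^{-k}$ is not $R$-superlinear.

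\section{Conclusion}\label{sec7}

The global superlinear convergence of DAN-LA rests on two facts: (a) one estimate for the gradient norm, valid at every iteration, makes the steps summable, and (b) rank-one corrections track any convergent sequence of symmetric matrices. Used in this order, they make it unnecessary to count rejected steps or to separate the damped stage from the full one. It would be interesting to know whether the argument extends to asynchronous or inexact consensus, where the nodes no longer share one iterate.

\appendix
\section{Proof of Lemma~\ref{dsf}}\label{apx}

Both cases are pipelining arguments of a classical kind; see \citet{topkis}. Note that the messages sent along any one edge $(i,j)$ are distinct.

\emph{Trees.} For adjacent nodes $i$ and $j$, let $\cV_{ij}$ be the set of nodes on $i$'s side of the edge between them. Messages cross between the two sides only along this edge. Hence the messages that $i$ may send to $j$ are exactly the unsent ones that it holds and that originate in $\cV_{ij}$.

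We claim that $i$ sends $\min\{t,|\cV_{ij}|\}$ messages to $j$ in the first $t$ rounds. This holds for $t=0$. Suppose that it holds for $t$ on all edges. The set $\cV_{ij}$ is the disjoint union of $\{i\}$ and the sets $\cV_{li}$, where $l\neq j$ ranges over the other neighbors of $i$. So after round $t$, node $i$ holds
\[
1+\sum_l\min\{t,|\cV_{li}|\}\ge\min\{t+1,|\cV_{ij}|\}
\]
messages from $\cV_{ij}$. It therefore sends one in round $t+1$ unless all $|\cV_{ij}|$ have been sent, which proves the claim. Since $|\cV_{ij}|\le n-1$, after $n-1$ rounds each node $j$ has received all messages from $\cV_{ij}$ for every neighbor $i$. These sets cover $\cV\setminus\{j\}$.

\emph{Directed networks.} Fix a message $m$ and a shortest path $v_0,\dots,v_d$ from its origin to another node, and let $e_s=(v_{s-1},v_s)$. We claim that if $e_s$ has not carried $m$ in the first $t$ rounds, then it has carried at least $t-s+1$ other messages in those rounds.

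This is trivial for $t=0$, so let $t\ge1$. If $e_s$ is busy in round $t$, the claim follows from the one for $e_s$ and $t-1$. If $e_s$ is idle, it has already carried everything that $v_{s-1}$ held after round $t-1$. Then $v_{s-1}$ did not hold $m$, so $s\ge2$ and $e_{s-1}$ had not carried $m$. By induction, $e_{s-1}$ had delivered at least $(t-1)-(s-1)+1=t-s+1$ messages, and $e_s$ has carried all of them. This proves the claim.

There are only $n-1$ messages other than $m$. Hence $e_d$ has carried $m$ by round $n+d-1\le n+d_\cG-1$. \qed

\begin{thebibliography}{99}

\bibitem[Bergou et~al.(2026)]{bergou}
Bergou, E.~H., Kissami, I., Takeda, A. \& Richt\'arik, P. (2026), `Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate', arXiv:2612.38597.

\bibitem[Dembo et~al.(1982)]{des}
Dembo, R.~S., Eisenstat, S.~C. \& Steihaug, T. (1982), `Inexact Newton methods', \emph{SIAM Journal on Numerical Analysis} \textbf{19}, 400--408.

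\bibitem[Dennis \& Mor\'e(1974)]{dm}
Dennis, J.~E. \& Mor\'e, J.~J. (1974), `A characterization of superlinear convergence and its application to quasi-Newton methods', \emph{Mathematics of Computation} \textbf{28}, 549--560.

\bibitem[Du \& You(2023)]{duyou}
Du, Y. \& You, K. (2023), `Distributed adaptive greedy quasi-Newton methods with explicit non-asymptotic convergence bounds', arXiv:2311.18210.

\bibitem[Eisenstat \& Walker(1994)]{ew}
Eisenstat, S.~C. \& Walker, H.~F. (1994), `Globally convergent inexact Newton methods', \emph{SIAM Journal on Optimization} \textbf{4}, 393--422.

\bibitem[Jakoveti\'c et~al.(2023)]{dinas}
Jakoveti\'c, D., Kreji\'c, N. \& Malaspina, G. (2023), `Distributed inexact Newton method with adaptive step sizes', arXiv:2305.13985.

\bibitem[Polyak \& Tremba(2020)]{pt}
Polyak, B. \& Tremba, A. (2020), `New versions of Newton method: step-size choice, convergence domain and under-determined equations', \emph{Optimization Methods and Software} \textbf{35}, 1272--1303. arXiv:1703.07810.

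\bibitem[Rodomanov \& Nesterov(2022)]{rn}
Rodomanov, A. \& Nesterov, Y. (2022), `Rates of superlinear convergence for classical quasi-Newton methods', \emph{Mathematical Programming} \textbf{194}, 159--190.

\bibitem[Safaryan et~al.(2021)]{fednl}
Safaryan, M., Islamov, R., Qian, X. \& Richt\'arik, P. (2021), `FedNL: making Newton-type methods applicable to federated learning', arXiv:2106.02969.

\bibitem[Topkis(1985)]{topkis}
Topkis, D.~M. (1985), `Concurrent broadcast for information dissemination', \emph{IEEE Transactions on Software Engineering} \textbf{SE-11}, 1107--1112.

\bibitem[Wang et~al.(2024)]{wfo}
Wang, S., Fadili, J. \& Ochs, P. (2024), `Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems', arXiv:2410.11676.

\bibitem[Zhang et~al.(2022)]{zyb}
Zhang, J., You, K. \& Ba\c{s}ar, T. (2022), `Distributed adaptive Newton methods with global superlinear convergence', \emph{Automatica} \textbf{138}, 110156. arXiv:2002.07378.

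\end{thebibliography}
\end{document}
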